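# A $p$-FOLD SPEEDUP OF THE SAFEGUARDED MULTI-SECANT METHOD IN RANDOM COORDINATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The multi-secant method of Coleman and Li [6], [7] solves

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1}$$

on a ring of $p\le n$ processors, or nodes. For $j=0:p-1$, node $j$ holds the columns $I(j)=\{i: i-1\equiv j \bmod p\}$ of an approximation $B$ to the Jacobian $J$. No node holds more than $q=\lceil n/p\rceil$ columns.

Notation: $H_j$ is the projector onto the coordinates $I(j)$, and $H_S=\sum_{j\in S}H_j$. We put $\alpha^+=1/\alpha$ for $\alpha\ne0$ and $0^+=0$. Unmarked norms are 2-norms.

A step $s$ from $x$ is cut into pieces $d^j=H_js$. Subtracting the pieces one after another gives a polygonal path from $x+s$ to $x$, and the nodes evaluate $F$ simultaneously at its $p$ new vertices. If $y^j$ is the increment of $F$ along the edge $d^j$, the update is

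$$B^+=B+\sum_{j=0}^{p-1}(d^{jT}d^j)^+(y^j-Bd^j)d^{jT}. \tag{2}$$

The *plain* method solves $Bs=-F(x)$, applies (2), and moves to $x+s$. For $p=1$ it is Broyden's method [3].

Coleman and Li [7] proved local q-superlinear convergence, a conclusion that is the same for every $p$. We ask whether the extra processors reduce the number of iterations, and by how much. All $p$ directions are cut from a single step, so it is not evident that they carry $p$ times the information.

To allow arbitrary initial matrices we add two safeguards, governed by one parameter $\Lambda$ and shown in Figure 1. An admissible step always exists. One shortens the usual step if necessary, or takes a null vector and $t=0$ if $B$ is singular.

> Given $x=x_0$ and $B=B_0$, repeat while $F(x)\neq0$:
>
> 1. Find $s$ and $t\in[0,1]$ with $Bs=-tF(x)$ and $\|s\|\le\Lambda\|F(x)\|$, with equality if $t<1$.
> 2. Evaluate $F$ along the path and update $B$ by (2).
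> 3. If $\|F(x+s)\|\le\Lambda\|F(x_0)\|$, set $x\leftarrow x+s$. Otherwise set $x\leftarrow x_0$, keeping the new $B$ (a *return*).

FIG. 1. *Safeguarded multi-secant algorithm*

Let $x^*$ be a nonsingular root near which $J$ is Lipschitz, and let $E=J(x^*)^{-1}B_0-I$. We count iterations in exact arithmetic. The upper bounds below hold for every $x_0$ if $F$ is linear, and for $x_0$ in an explicit neighbourhood of $x^*$ otherwise. In the first two, the constants depend on a bound for $\|E\|$, and $\Lambda$ must exceed a multiple of the condition number of $J(x^*)$.

* Suppose that all submatrices of $E$ with rows from $m$ nodes and columns from $m$ nodes have norm at most a fixed $\beta<1/2$. Then the safeguarded method reduces the residual by a factor $\epsilon$ in $O((n/m)\log\Lambda+\log(1/\epsilon))$ iterations (Theorem 3).
* Append $O(n)$ trivial equations and make one random orthogonal change of variables before starting. Then, for any $B_0$ and with high probability, the count is $O((n/p)\log\Lambda+\log(1/\epsilon))$ (Theorem 5).
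* If $\|E\|<1/2$, then with high probability the plain method in random coordinates converges superlinearly at a rate that depends only on $q$ (Theorem 7).

Theorem 8 shows that the orders $n/m$ and $n/p$ cannot be improved. It also shows that in the given coordinates the method can need about $n/8$ iterations, however many processors are used.

**2. A Criterion for Speedup.** This section bounds the iteration count in terms of small submatrices of $E$.

The analysis in [7] follows Broyden, Dennis and Moré [4] and measures the matrix error in the Frobenius norm. So do the explicit rates for Broyden's method of Lin, Ye and Zhang [10], which have the form $(C\|E\|_F/\sqrt k)^k$ on linear problems. Since $\|E\|_F$ can equal $\sqrt n\|E\|$, a bound of this form may be vacuous until $k$ is of order $n$. For $p=1$ some dependence on $n$ is unavoidable; see Griewank [9]. Moré and Trangenstein [12] treated arbitrary starting data for a safeguarded Broyden method on linear systems.

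Finite-difference Newton methods, the parallel updates of Byrd, Schnabel and Shultz [5], and the block Broyden method of Liu, Chen, Luo and Lui [11] sample derivatives in directions chosen for that purpose. In [11], for example, fresh random columns make the matrix error contract in expectation. That mechanism is absent here. The vectors $d^j$ are dictated by the iteration, and they may repeat or vanish. We show instead that at most iterations only a few nodes have a significant error *along their own piece of the step*.

Assumptions: $F(x^*)=0$, $A=J(x^*)$ is nonsingular, and $F$ is continuously differentiable on the ball $D=\{x: L\|x-x^*\|\le1\}$, with

$$\|A^{-1}(J(x)-A)\|\le L\|x-x^*\|,\qquad x\in D. \tag{3}$$

The hypotheses of [7] imply this for some $L$, and linear systems have $L=0$. We scale $F$ and $B_0$ so that $\|A^{-1}\|\le1$, and fix bounds $\kappa\ge\|A\|$ and $\sigma\ge\|E\|$. If some $x_k$ is a root, the sequence is continued as a constant. For $0\le m\le p$ define

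$$\beta_m(E)=\max_{|S|,|S'|\le m}\|H_SEH_{S'}\|. \tag{4}$$

At iteration $k$ put

$$f_k=\|F(x_k)\|,\quad r_k=A^{-1}F(x_k),\quad u_k=A^{-1}F(x_k+s_k),\quad E_k=A^{-1}B_k-I,$$

$$P_k=\sum_j(d^{jT}d^j)^+d^jd^{jT},\qquad R_k=\sum_j(d^{jT}d^j)^+(A^{-1}y^j-d^j)d^{jT}.$$

Then $\|r_k\|\le f_k\le\kappa\|r_k\|$, and $P_k$ is an orthogonal projector that fixes $s_k$. Since the $y^j$ sum to $F(x_k+s_k)-F(x_k)$, we have

$$s_k=-t_kr_k-E_ks_k,\qquad u_k=r_k+s_k+R_ks_k,\qquad E_{k+1}=E_k(I-P_k)+R_k. \tag{5}$$

Let $\Pi_k=(I-P_0)\cdots(I-P_{k-1})$ and $v_k=\Pi_ks_k$. Then

$$E_ks_k=Ev_k+N_ks_k,\qquad N_k=\sum_{l<k}R_l(I-P_{l+1})\cdots(I-P_{k-1}). \tag{6}$$

The contraction $\Pi_k$ commutes with every $H_j$, so $\|H_Sv_k\|\le\|H_Ss_k\|$ for all $S$.

If $x_k\in D$, integration of (3) gives

$$\tfrac12\|x_k-x^*\|\le\|r_k\|\le\tfrac32\|x_k-x^*\|. \tag{7}$$

The path lies within $\|s_k\|$ of $x_k$. Hence, if also $L(2\|r_k\|+\|s_k\|)\le1$, it lies in $D$, and integration of (3) along each edge gives

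$$\|R_k\|_F\le\sqrt p\,L\,(2\|r_k\|+\|s_k\|). \tag{8}$$

The first lemma is the telescoping argument of [4], applied to $\Pi_k$ in place of the matrix error. Define

$$\rho_{jk}=\|H_js_k\|^+\|H_jv_k\|,\qquad \nu_k=(\|N_ks_k\|+\|R_ks_k\|)/\|s_k\|.$$

LEMMA 1. *For either method, $\sum_k\sum_j\rho_{jk}^2\le n$. If $\sum_{l\le k}\|R_l\|_F\le1/2$, then $\sum_{l\le k}\nu_l^2\le1$.*

*Proof.* If $X_{i+1}=X_i(I-P_i)$, then $\|X_iP_i\|_F^2=\|X_i\|_F^2-\|X_{i+1}\|_F^2$. For $X_i=\Pi_i$ the left side is $\sum_j\rho_{ji}^2$, and $\|\Pi_0\|_F^2=n$. This proves the first claim.

Now let $X_i$, $i>l$, be the term of $N_i$ that begins with $R_l$. Since $\|X_is_i\|/\|s_i\|\le\|X_iP_i\|_F$, these ratios form a sequence of $\ell^2$ norm at most $\|R_l\|_F$. By the triangle inequality, $(\nu_0,\dots,\nu_k)$ has norm at most $2\sum_{l\le k}\|R_l\|_F$. ∎

For the rest of this section let $\mu=1+\sigma$ and suppose that

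$$\beta_m(E)\le\beta<\tfrac12,\qquad \theta_0:=\frac{\beta}{1-\beta}<\theta<1,\qquad \Lambda\ge8\mu^2\kappa. \tag{9}$$

Put $\xi=(\theta-\theta_0)/(14\mu^3)$, $\eta=\xi^2$ and $S_k=\{j:\rho_{jk}>\eta\}$. Call iteration $k$ of the safeguarded method *good* if $|S_k|\le m$ and $\nu_k\le\eta$. A *stretch* is a sequence of consecutive good iterations of which only the last may be a return.

LEMMA 2. *Assume (9). At a good iteration, $t_k=1$ and $\|s_k\|\le4\mu\|r_k\|$. If iterations $k,\dots,l$ form a stretch, then $\|u_l\|\le8\mu^2\theta^{l-k}\|r_k\|$.*

*Proof.* Let $k$ be good and put $a_k=\|H_{S_k}v_k\|$. We have $\|v_k-H_{S_k}v_k\|\le\eta\|s_k\|$. By (6), each of the vectors $z=E_ks_k$ and $z=(E_k-R_k)s_k$ therefore lies within $\mu\eta\|s_k\|$ of $EH_{S_k}v_k$. Thus

$$\|z\|\le\sigma a_k+\mu\eta\|s_k\|,\qquad \|H_Sz\|\le\beta a_k+\mu\eta\|s_k\|\quad(|S|\le m). \tag{10}$$

Since $a_k\le\|H_{S_k}s_k\|$, it follows from (5) and (10) that

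$$(1-\beta)a_k\le\|H_{S_k}r_k\|+\mu\eta\|s_k\|. \tag{11}$$

Consequently

$$\|s_k\|\le\|r_k\|+\sigma a_k+\mu\eta\|s_k\|\le2\mu(\|r_k\|+\mu\eta\|s_k\|).$$

As $2\mu^2\eta\le1/2$, we obtain $\|s_k\|\le4\mu\|r_k\|<\Lambda f_k$. This forces $t_k=1$, and so $u_k=-(E_k-R_k)s_k$.

Let $\phi_k=a_k+\xi\|s_k\|$. Then $\phi_k\le2\|s_k\|\le8\mu\|r_k\|$, and (10) gives $\|u_k\|\le\mu\phi_k$. It remains to show that $\phi_k\le\theta\phi_{k-1}$ when iterations $k-1$ and $k$ are good and $r_k=u_{k-1}$.

In that case $\|s_k\|\le4\mu^2\phi_{k-1}$. Moreover, (10) at iteration $k-1$, with $S=S_k$, gives $\|H_{S_k}r_k\|\le(\beta+\mu\xi)\phi_{k-1}$. By (11),

$$\phi_k\le(\theta_0+2\mu\xi+8\mu^3\xi^2+4\mu^2\xi)\phi_{k-1}\le(\theta_0+14\mu^3\xi)\phi_{k-1}=\theta\phi_{k-1}.\qquad∎$$

THEOREM 3. *Let the assumptions above and (9) hold. There is a constant $C$, depending only on $\sigma,\beta,\theta$, with the following property. If $T\ge C\frac{n}{m+1}\log\Lambda$ and*

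$$3\sqrt p\,L\Lambda^3T\,\|x_0-x^*\|\le1, \tag{12}$$

*then the safeguarded method is well defined, converges q-superlinearly to $x^*$, and satisfies*

$$\|F(x_k)\|\le\theta^{k-T}\|F(x_0)\|,\qquad k\ge0. \tag{13}$$

*Proof.* Let $K=(n/(m+1)+1)/\eta^2$. Because $\Lambda\ge8$ and $n/(m+1)\ge1/2$, we can choose $C$ so that $\theta^{-T}\ge(\Lambda/\theta)^{4K+3}$ and $T\ge1/(1-\theta)$.

Suppose inductively that $x_0,\dots,x_k$ lie in $D$ and satisfy (13); for $k=0$ this follows from (12). The safeguards give $f_l\le\Lambda f_0$ and $2\|r_l\|+\|s_l\|\le2\Lambda f_l$. Hence

$$\sum_{l\le k}f_l\le(T+1)\Lambda f_0+\frac{f_0}{1-\theta}\le3T\Lambda f_0.$$

By (7), $f_0\le\Lambda\|x_0-x^*\|/4$, so (12) yields

$$\sum_{l\le k}\sqrt p\,L(2\|r_l\|+\|s_l\|)\le6\sqrt p\,L\Lambda^2Tf_0\le\tfrac12 .$$

Thus iteration $k$ stays in $D$, and $\sum_{l\le k}\|R_l\|_F\le1/2$ by (8). By Lemma 1, at most $K$ of the iterations $0,\dots,k$ fail to be good.

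Each of the iterations $l\le k$ satisfies $\|r_{l+1}\|\le\|u_l\|$. Indeed, at a return,

$$\|r_{l+1}\|\le f_0<\|F(x_l+s_l)\|/\Lambda\le\|u_l\|.$$

By (5) we also have $\|u_l\|\le(1+\frac32\Lambda\kappa)\|r_l\|\le\Lambda^2\|r_l\|$. So an iteration that is not good multiplies $\|r\|$ by at most $(\Lambda/\theta)^2\theta$. By Lemma 2, a stretch of length $\ell$ multiplies it by at most $(\Lambda/\theta)\theta^\ell$.

A stretch that starts from the point $x_0$ cannot end in a return, since Lemma 2 gives $\|F(x_l+s_l)\|\le8\mu^2\kappa f_0\le\Lambda f_0$. A run of consecutive good iterations therefore contains at most one return, and the good iterations split into at most $2K+2$ stretches. Multiplying the factors,

$$f_{k+1}\le\kappa(\Lambda/\theta)^{4K+2}\theta^{k+1}\|r_0\|\le\theta^{k+1-T}f_0 .$$

This completes the induction.

Finally, Lemma 1 shows that $\max_j\rho_{jk}\to0$ and $\nu_k\to0$. All late iterations are therefore good, and they satisfy

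$$\|r_{k+1}\|\le\|u_k\|\le4\mu\,(\sigma\max_j\rho_{jk}+\nu_k)\|r_k\|.$$

By (7) the convergence is q-superlinear. ∎

**3. Speedup in Random Coordinates.** Next we arrange that (9) holds with $m+1$ proportional to $p$. After a random rotation, the small submatrices of $E$ are close to those of a multiple of the identity. The proof is the covering argument used for restricted isometries [1]. A random orthogonal matrix will always mean a uniformly (Haar) distributed one.

LEMMA 4. *Let $Q$ be a random orthogonal matrix, $\tau=\operatorname{tr}(E)/n$ and $G=Q^T(E-\tau I)Q$. There is an absolute constant $C_0$ such that, for each $1\le m\le p$,*

$$\beta_m(G)\le C_0\sigma\sqrt{(m/p)\log(ep/m)} \tag{14}$$

*with probability at least $1-(ep/m)^{-4mn/p}$.*

*Proof.* We may assume $n\ge2$ and $\sigma>0$. We use two standard facts [13, Theorem 5.1.4 and §§4.2, 4.4].

(i) A $\lambda$-Lipschitz function of a uniform point on the unit sphere of $R^d$ differs from its mean by more than $t$ with probability at most $2\exp(-cdt^2/\lambda^2)$, where $c>0$ is absolute.

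(ii) That sphere has a $1/4$-net of at most $9^d$ points, and the norm of a matrix is at most twice the maximum of its bilinear form over two such nets.

The matrix $E'=E-\tau I$ has trace zero and norm at most $2\sigma$. Fix unit vectors $u,w$, and write $w=\alpha u+\alpha'u'$ with $u'$ a unit vector orthogonal to $u$. With $X=Qu$ and $Y=Qu'$,

$$u^TGw=\alpha X^TE'X+\alpha'X^TE'Y .$$

Here $X^TE'X$ has mean zero and is $4\sigma$-Lipschitz in $X$. Given $X$, the vector $Y$ is uniform on the unit sphere of $X^\perp$, and $X^TE'Y$ has mean zero and is $2\sigma$-Lipschitz in $Y$. By (i), $|u^TGw|>t$ has probability at most $4\exp(-c'nt^2/\sigma^2)$, with $c'>0$ absolute.

Put $h=(mn/p)\log(ep/m)\ge1$. There are at most $(ep/m)^{2m}\le e^{2h}$ pairs $S,S'$ of size $m$. For each, (ii) requires at most $9^{2mq}\le e^{9h}$ pairs $u,w$. Hence (14) fails with probability at most $4\exp(11h-c'C_0^2h/4)$, which is at most $e^{-4h}$ for large $C_0$. ∎

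No rotation changes $\tau$, but we can make it small by adding equations on which the initial matrix is exact. Choose $\bar n\ge n$ and a random orthogonal $Q$ of order $\bar n$. Write $Qz=(x,w)$ with $x\in R^n$, and define

$$\bar F(z)=(F(x),w),\qquad z_0=Q^T(x_0,0),\qquad \bar B_0=\operatorname{diag}(B_0,I)\,Q. \tag{15}$$

An evaluation of $\bar F$ requires one evaluation of $F$. The matrix $Q$ is drawn once, and each node keeps the same columns throughout. Let $x_k$ denote the first $n$ components of $Qz_k$.

THEOREM 5. *Let the assumptions of Section 2 on $F$ hold, and let $B_0$ be any matrix with $\|E\|\le\sigma$. Let $0<\theta<1$ and $\Lambda\ge8(1+\sigma)^2\kappa$. Choose $\bar n\ge n$ with $|\operatorname{tr}E|\le\theta\bar n/4$, which holds whenever $\bar n\ge4\sigma n/\theta$.*

*There are $C,c>0$, depending only on $\sigma$ and $\theta$, such that the following holds with probability at least $1-e^{-c\bar n}$ for $T=C(\bar n/p)\log\Lambda$. For every $x_0$ satisfying (12), the safeguarded method applied to (15) converges q-superlinearly, and*

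$$\|F(x_k)\|\le\theta^{k-T}\|F(x_0)\|,\qquad k\ge0 .$$

*Proof.* Problem (15) satisfies the assumptions with the same $L$, $\kappa$ and $\sigma$. Its initial error is $\bar E=Q^T\operatorname{diag}(E,0)Q$, whose normalized trace is at most $\theta/4$ in modulus.

Choose $\alpha\in(0,1]$ with $C_0\sigma\sqrt{\alpha\log(e/\alpha)}\le\theta/12$, and let $m=\lfloor\alpha p\rfloor$. If $m=0$, then $\beta_m(\bar E)=0$. Otherwise $\alpha/2\le m/p\le\alpha$, and Lemma 4 in dimension $\bar n$ gives $\beta_m(\bar E)\le\theta/4+\theta/12$ with probability at least $1-e^{-2\alpha\bar n}$.

On this event, which does not involve $x_0$, condition (9) holds with $\beta=\theta/3$. Now apply Theorem 3, using $m+1>\alpha p$, $\|F(x_k)\|\le\|\bar F(z_k)\|$ and $\|\bar F(z_0)\|=\|F(x_0)\|$. ∎

For example, $B_0=0$ has $\sigma=1$. Take $\theta=1/2$, $\bar n=8n$ and $\Lambda=32\kappa$. For any nonsingular linear system, with high probability, the residual then falls by a factor $\epsilon$ within $O((n/p)\log(2\kappa)+\log(1/\epsilon))$ iterations. The implied constant is absolute.

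**4. Uniform Superlinear Convergence.** We turn to the plain method, with no safeguards and no added equations, and let $n$ and $p$ grow with $q$ fixed. By Lemma 4, a small set of nodes is almost uncoupled. Each node in such a set thus performs a perturbed Broyden iteration in at most $q$ variables.

Gay [8] proved that Broyden's method with unit steps and nonsingular matrices solves a nonsingular linear system of order $q$ in at most $2q$ steps. We need a stable form of this theorem. The comparison with an exact run follows the idea of Gay's proof of multistep quadratic convergence. Write $P(d)=(d^Td)^+dd^T$.

LEMMA 6. *In a space of dimension at most $q$, let $\|M_0\|\le1/2$, and suppose that for $l=0:2q-1$*

$$(I+M_l)d_l=-g_l+h_l,\qquad g_{l+1}=-M_ld_l,\qquad M_{l+1}=M_l(I-P(d_l)). \tag{16}$$

*Then $\|g_{2q}\|\le16^q\sum_l\|h_l\|$.*

*Proof.* Let primes denote the solution of (16) with the same $M_0,g_0$ and with all $h_l=0$. Then $g'_{l+1}=g'_l+d'_l$, so this is Broyden's method for the identity map with initial matrix $I+M_0$. By Gay's theorem, $g'_{2q}=0$. All the matrices $M_l,M_l'$ have norm at most $1/2$, whence

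$$\|g'_{l+1}\|\le\tfrac12\|d'_l\|\le\|g'_l\|.$$

Put $X_l=\|g_l-g'_l\|$, $Y_l=\|M_l-M'_l\|\,\|g'_l\|$ and $\Delta_l=\|d_l-d'_l\|$. For all $d,d'$ we have $\|P(d)-P(d')\|\,\|d'\|\le\|d-d'\|$, since the left side is the distance from $d'$ to the span of $d$. Subtracting the two recurrences gives

$$\Delta_l\le2(X_l+2Y_l+\|h_l\|),\qquad X_{l+1}\le\tfrac12\Delta_l+2Y_l,\qquad Y_{l+1}\le Y_l+\tfrac14\Delta_l .$$

Thus $Z_l=X_l+2Y_l$ satisfies $Z_0=0$ and $Z_{l+1}\le4Z_l+2\|h_l\|$. Since $\|g_{2q}\|\le Z_{2q}$, the lemma follows. ∎

THEOREM 7. *Let the assumptions of Section 2 on $F$ hold, with $\|E\|\le\sigma<1/2$. Apply the plain method to (15) with $\bar n=n$. With probability at least $1-n^{-3}$, for every $x_0$ with $48\sqrt p\,L\|x_0-x^*\|\le(1-2\sigma)^2$, the iterates are well defined and*

$$\|x_k-x^*\|\le\left(Ck^{-1/(96q)}\right)^k\|x_0-x^*\|,\qquad k\ge1, \tag{17}$$

*where $C$ is an absolute constant.*

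*Proof.* We use the notation of Section 2 for the rotated problem. Its initial error is $\bar E=\tau I+G$, with $|\tau|<1/2$ and $\|G\|<1$. All constants in this proof, including those in $O(\cdot)$, are absolute.

For $1\le m\le p$ we have $(mn/p)\log(ep/m)\ge(n/p)\log(ep)\ge\log(en)$. By Lemma 4, with probability at least $1-n^{-3}$, inequality (14) holds for all $m$. In that case

$$\|H_SGH_S\|=O((|S|/p)^{1/3})\quad\text{for all }S. \tag{18}$$

Let $\delta=(1-2\sigma)/4$. We claim that, for all $k$,

$$\|s_k\|\le2\|r_k\|,\qquad \sum_{l\le k}\|R_l\|_F\le\delta,\qquad \|r_{k+1}\|\le(1-2\delta)\|r_k\|. \tag{19}$$

Suppose that this holds, and that the paths lie in $D$, before iteration $k$. Then $\|E_k\|\le\sigma+\delta<1/2$, so $B_k$ is nonsingular and the first inequality holds. By (7) and (8), the next path lies in $D$ and

$$\sum_{l\le k}\|R_l\|_F\le4\sqrt p\,L\,\frac{\|r_0\|}{2\delta}\le\frac{3\sqrt p\,L\|x_0-x^*\|}{\delta}\le\delta .$$

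Finally, $\|r_{k+1}\|=\|(E_k-R_k)s_k\|\le2(\sigma+\delta)\|r_k\|=(1-2\delta)\|r_k\|$. This proves (19).

Now let $k\ge2q+2$. The first $k$ iterations contain $w=\lfloor k/(2q+2)\rfloor\ge k/(8q)$ disjoint windows of $2q+2$ consecutive iterations. Give iteration $l$ the weight $n^{-1}\sum_j\rho_{jl}^2+\nu_l^2$. By Lemma 1 the total weight is at most 2, so at least $w/2$ windows have weight at most $4/w$.

Consider such a window, $l=i:i+2q+1$. Let $S$ be the set of nodes with $\rho_{jl}>w^{-1/4}$ for some $l$ in the window. Then $|S|\le4nw^{-1/2}\le4qpw^{-1/2}$. Put $\zeta=q^{1/3}w^{-1/6}\|r_i\|$. Throughout the window $\|v_l\|\le\|s_l\|\le2\|r_i\|$, so the vectors

$$(I-H_S)v_l,\qquad N_ls_l,\qquad R_ls_l,\qquad H_SGH_Sv_l$$

are all $O(\zeta)$, the last by (18). By (5) and (6),

$$r_{l+1}=-\bar Ev_l+O(\zeta),\qquad s_l=-r_l-\bar Ev_l+O(\zeta),\qquad H_S\bar Ev_l=\tau H_Sv_l+O(\zeta).$$

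For $l>i$ in the window it follows that

$$H_Ss_l=\tau H_S(v_{l-1}-v_l)+h_l,\qquad \|h_l\|=O(\zeta). \tag{20}$$

For each $j\in S$, equation (20) gives a system of the form (16) on the range of $H_j$, starting at $l=i+1$. The matrices are the restrictions of $\tau\Pi_l$, the steps are $d_l=H_js_l$, the perturbations are $H_jh_l$, and $g_l=-\tau H_jv_{l-1}$. Apply Lemma 6 and take the $\ell^2$ norm over $j\in S$. This gives

$$\|\tau H_Sv_{i+2q}\|=O(q16^q\zeta).$$

At the last iteration $l=i+2q+1$, (20) shows that

$$\|H_Sv_l\|\le\|H_Ss_l\|\le\tfrac12\|H_Sv_l\|+O(q16^q\zeta).$$

Hence $v_l$ and $r_{l+1}$ are $O(q16^q\zeta)$. The window therefore multiplies $\|r\|$ by at most $C_1^qw^{-1/6}$, for some absolute $C_1$.

By (19), no iteration increases $\|r\|$. Thus

$$\frac{\|r_k\|}{\|r_0\|}\le\min\{1,C_1^qw^{-1/6}\}^{w/2}\le\left(C_1^q(8q/k)^{1/6}\right)^{k/(16q)} .$$

Together with (7), this gives (17). For $k<2q+2$ we have $k^{1/(96q)}\le2$, and (17) follows from (7) and (19). ∎

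**5. Lower Bounds.** The first two examples below are shifts of the kind used to stall Krylov methods. They exploit vanishing pieces $d^j$, a possibility emphasized in [7]. The third uses a standard rotational invariance argument; compare [2].

THEOREM 8. *Let $F(x)=Ax-b$ with $\|b\|=1$, and let $x_0=0$ and $B_0=I$.*

(a) *For $1\le m\le n/8$ there are an orthogonal $A$ and a vector $b$ for which the safeguarded method, and the plain method while it is defined, satisfy*

$$\|F(x_k)\|\ge\|F(x_0)\|,\qquad k<\lfloor n/(8m)\rfloor,$$

*for every $p$. Here $\|E\|\le2$ and $|\operatorname{tr}E|\le n/8$. If $8m\le p$, then $\beta_m(E)\le1/4$.*

(b) *There are $A$ and $b$ with $\|E\|\le1/3$ for which the plain method satisfies $\|x_k-x^*\|\ge\frac12 4^{-k}\|x_0-x^*\|$ for all $k<n$ and every $p$.*

(c) *Let $b$ be fixed and let $A$ be a random orthogonal matrix. Consider any deterministic or randomized method that has access to $A$ only through at most $n/4$ evaluations of $F$. The probability that one of these has $\|F(x)\|\le1/2$ is at most $1/3$.*

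*Proof.* Let $\{0\}=V_{-1}\subset V_0\subset V_1\subset\cdots$ be coordinate subspaces with $b\in V_0$ and $AV_l\subset V_{l+1}$. We claim that $x_k\in V_{k-1}$ and that the range of $B_k-I$ lies in $V_k$. This is true for $k=0$. If it is true for $k$, then

$$s_k=-t_kF(x_k)-(B_k-I)s_k\in V_k.$$

Every piece $d^j$ then lies in $V_k$, so $y^j-B_kd^j\in V_{k+1}$, and the claim holds for $k+1$.

(a) Let $\ell=\lfloor n/(8m)\rfloor$, and form $\ell$ disjoint groups of $8m$ consecutive coordinates. For $l=0:\ell-1$, let $g_l$ be a unit vector that is constant on group $l$ and zero elsewhere. Put $Ag_l=g_{(l+1)\bmod\ell}$, let $A$ be the identity on the orthogonal complement of the $g_l$, and take $b=g_0$.

Let $V_l$ be spanned by the coordinates in the groups numbered at most $l$. For $k<\ell$ the claim gives $g_{\ell-1}^Tx_k=0$, and so $g_0^TF(x_k)=-1$.

The matrix $E=A^T-I$ has norm at most 2 and trace at most $\ell$ in modulus. Moreover $E=\Gamma E\Gamma$, where $\Gamma$ is the orthogonal projector onto the span of the $g_l$. If $8m\le p$, the coordinates in a group belong to distinct nodes. For $|S|\le m$ we then have $\|H_S\Gamma\|^2=\max_l\|H_Sg_l\|^2\le1/8$. Hence $\beta_m(E)\le1/4$.

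(b) Let $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. Take $A=I-Z/4$ and $b=e_1$; the scaling of $F$ and $B_0$ is immaterial for the plain method. Then $\|E\|\le1/3$, $x^*_i=4^{1-i}$ and $\|x^*\|\le2$. By the claim, $x_k$ is supported on the first $k$ coordinates, so $\|x_k-x^*\|\ge4^{-k}$.

(c) Condition on the method's own random choices. We may assume that it makes $\ell=\lfloor n/4\rfloor$ evaluations. Orthonormalize the evaluation points in order, inserting a new direction whenever a point lies in the span already formed. This gives $w_1,\dots,w_\ell$, with $w_i$ determined by $Aw_1,\dots,Aw_{i-1}$.

Given these earlier images, $Aw_i$ is uniform on the unit sphere of their orthogonal complement. The span $V$ of $Aw_1,\dots,Aw_\ell$ is therefore a uniformly distributed subspace, and the projection of $b$ onto $V$ has mean squared length $\ell/n\le1/4$. Every evaluation point has $Ax\in V$. So $\|Ax-b\|\le1/2$ requires that squared length to be at least $3/4$, and Markov's inequality finishes the proof. ∎

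Part (a) shows that the order $n/m$ in Theorem 3 is sharp. With $m=1$ it shows that Theorem 5 fails without the rotation, and part (b) shows the same for Theorem 7.

By part (c), halving the residual of an orthogonal system can take Broyden's method more than $n/4$ iterations. Any method with $p$ evaluations per iteration needs more than $n/(4p)$ iterations to succeed with probability above $1/3$ on every such system. Theorem 5, with $\sigma=2$, $\kappa=1$ and $\Lambda=72$, needs $O(n/p)$. On this class the speedup is therefore of order $p$, the largest possible.

Note: If each processor performs an update of rank $r$, as in the generalized method of [6], all the results hold with $p$ replaced by $rp\le n$. We have not tried to make the constants small; in particular, (17) becomes informative only when $k$ is exponential in $q$. We do not know whether the added equations can always be omitted in Theorem 5.

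REFERENCES

[1] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constructive Approximation, 28 (2008), pp. 253–263.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the 33rd Conference on Learning Theory, 2020.

[3] C. G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Mathematics of Computation, 19 (1965), pp. 577–593.

[4] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, Journal of the Institute of Mathematics and its Applications, 12 (1973), pp. 223–245.

[5] R. H. Byrd, R. B. Schnabel, and G. A. Shultz, *Parallel quasi-Newton methods for unconstrained optimization*, Mathematical Programming, 42 (1988), pp. 273–306.

[6] T. F. Coleman and G. Li, *Solving systems of nonlinear equations on a message-passing multiprocessor*, Tech. Rep. CS-87-887, Computer Science Department, Cornell University, 1987.

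[7] T. F. Coleman and G. Li, *Local convergence of the multi-secant method for the parallel solution of systems of nonlinear equations*, Applied Mathematics Letters, 1 (1988), pp. 141–145.

[8] D. M. Gay, *Some convergence properties of Broyden's method*, SIAM Journal on Numerical Analysis, 16 (1979), pp. 623–630.

[9] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM Journal on Numerical Analysis, 24 (1987), pp. 684–705.

[10] D. Lin, H. Ye, and Z. Zhang, *Explicit superlinear convergence rates of Broyden's methods in nonlinear equations*, arXiv:2109.01974, 2021.

[11] C. Liu, C. Chen, L. Luo, and J. C. S. Lui, *Block Broyden's methods for solving nonlinear equations*, in Advances in Neural Information Processing Systems 36, 2023.

[12] J. J. Moré and J. A. Trangenstein, *On the global convergence of Broyden's method*, Mathematics of Computation, 30 (1976), pp. 523–540.

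[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
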